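# A short proof of strong convergence of the simultaneous iterative algorithm for general split equality variational inclusion problems, with a corrected step size condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong convergence theorem of Chang, Wang, Tang and Wang for the *general split equality variational inclusion problem* in Hilbert spaces. The proof uses one inequality, examined only at the steps where the distance to the solution fails to drop by a prescribed amount. It needs no preliminary boundedness argument, no lemma on real sequences, and no division into monotone and nonmonotone cases. The theorem as printed is false, because it allows the step sizes to vanish arbitrarily fast, and we give a counterexample. Under the printed hypotheses, we prove that its conclusion holds if and only if $Ax_n-By_n\to0$, and that it holds whenever the viscosity weight is asymptotically negligible compared with the weighted sum of the step sizes. This covers step sizes bounded away from zero, which the original proof tacitly assumes.

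**Keywords:** general split equality variational inclusion problem; split equality feasibility problem; viscosity approximation; maximal monotone mapping; strong convergence

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Moudafi's *split equality feasibility problem* (SEFP) [1] asks for

$$x\in C,\ y\in Q\quad\text{with}\quad Ax=By.\tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. Moudafi obtained weak convergence of an iterative method for (1.1) and asked about strong convergence. Prompted by this question, and following Eslamian and Latif [3] and Chen *et al.* [4], Chang *et al.* [5] studied two more general problems.

**(I) General split equality variational inclusion problem (GSEVIP).** Given maximal monotone mappings $U_i:H_1\to2^{H_1}$ and $K_i:H_2\to2^{H_2}$, find $(x,y)$ with

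$$0\in U_i(x),\quad 0\in K_i(y)\quad(i\ge1),\qquad Ax=By.\tag{1.2}$$

**(II) General split equality optimization problem (GSEOP).** Given proper lower semicontinuous convex functions $h_i$ on $H_1$ and $g_i$ on $H_2$, find $(x,y)$ with

$$x\in\operatorname{argmin}h_i,\quad y\in\operatorname{argmin}g_i\quad(i\ge1),\qquad Ax=By.\tag{1.3}$$

Their main result [5, Theorem 3.3] asserts that algorithm (3.1) below, a viscosity method in the sense of Halpern [6] and Moudafi [7], converges strongly to a solution of (1.2) when one exists. The statement needs a correction. It requires only that the step sizes $\lambda_{n,i}$ lie in an open interval $(0,2/L)$, whereas the proof, just after formula (3.13) there, takes a subsequential limit of the step sizes to lie in that interval too. Proposition 3.4 shows that some lower restriction is indispensable. No further restriction is needed at the upper end.

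The proof in [5] characterizes solutions as fixed points, proves boundedness, and derives two recursive inequalities. It then treats two cases, using a recursion lemma of the type in Xu [8] and the subsequence lemma of Maingé [9]. The general theorems of Aoyama and Kohsaka [10] and Aoyama and Toyoda [11] rest on the same two lemmas. The shortest arguments we know for algorithms of this kind move the case distinction into a lemma on real sequences, due to Saejung and Yotkaew [12] or to He and Yang [13]; see Li *et al.* [14] for split equality problems. Barros *et al.* [15] recently used a related lemma in finite dimensions. On these routes one must still prove the lemma, prove boundedness, and verify the hypotheses of the lemma.

We dispense with these auxiliary steps by means of two choices. First, we take the inner product of the recursion with the *new* error. This gives one inequality that controls all the residuals and is coercive in that error. Second, we examine the indices at which the squared error drops by less than $\varepsilon\beta_n$, where $\beta_n$ is the viscosity weight. There are always infinitely many such indices, so no second case arises, and along them the inequality itself gives boundedness.

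Several ingredients are borrowed. The product space formulation is that of [4, 5]. Going back to the last exceptional index is Maingé's idea [9], used here with the threshold $\varepsilon\beta_n$ in place of $0$. Testing weak cluster points against the projection inequality is standard, and dividing a residual by $\beta_n$ is a familiar device in work on split feasibility methods.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Besides Banach's contraction principle and the existence of weakly convergent subsequences of bounded sequences, we use only the following textbook facts about a real Hilbert space $H$ (see [16]).

For $a,b\in H$,

$$2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2=\tfrac12\|a+b\|^2-\tfrac12\|a-b\|^2.\tag{2.1}$$

The metric projection $P_\Omega$ onto a nonempty closed convex set $\Omega$ is nonexpansive, and

$$\langle w-P_\Omega w,\,v-P_\Omega w\rangle\le0\qquad(w\in H,\ v\in\Omega).\tag{2.2}$$

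If $M$ is maximal monotone and $\mu>0$, the resolvent $J^M_\mu=(I+\mu M)^{-1}$ is single-valued and defined on all of $H$. By maximality, $0\in M(v)$ if and only if $\langle b,a-v\rangle\ge0$ whenever $b\in M(a)$. Hence $M^{-1}(0)$ is closed and convex. Passing to the limit in $\langle b-e_n,a-z_n\rangle\ge0$ also gives

$$e_n\in M(z_n),\quad e_n\to0,\quad z_n\rightharpoonup v\quad\Longrightarrow\quad0\in M(v).\tag{2.3}$$

## 3 Strong convergence for the general split equality variational inclusion problem

We work in the setting of [5, Section 3]:

1. $H=H_1\times H_2$, $G(x,y)=Ax-By$ and $L=\|G\|^2$. (If $G=0$, read $2/L=\infty$. The step sizes then play no role, and we take them equal to $1$.)
2. $M_i(x,y)=U_i(x)\times K_i(y)$ and $J_i=(I+\mu_iM_i)^{-1}=(J^{U_i}_{\mu_i},J^{K_i}_{\mu_i})$, where $\mu_i>0$. The mapping $M_i$ is monotone, and the facts in Section 2 apply to it coordinatewise.
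3. The solution set $\Omega=\ker G\cap\bigcap_iM_i^{-1}(0)$ of (1.2) is nonempty.
4. $f:H\to H$ is a $k$-contraction with $k\in(0,1)$. This includes the case in [5], where $f(x,y)=(f_1(x),f_2(y))$ with $k$-contractions $f_1,f_2$.
5. Starting from any $w_0\in H$, the sequence $w_n=(x_n,y_n)$ is defined by

$$w_{n+1}=\alpha_nw_n+\beta_nf(w_n)+\sum_{i=1}^\infty\gamma_{n,i}z_{n,i},\qquad z_{n,i}=J_i(w_n-\lambda_{n,i}G^*Gw_n).\tag{3.1}$$

The weights are nonnegative. The conditions printed in [5, Theorem 3.3] are:

- (i) $\alpha_n+\beta_n+\sum_i\gamma_{n,i}=1$ for all $n$;
- (ii) $\beta_n\to0$ and $\sum_n\beta_n=\infty$;
- (iii) $\liminf_n\alpha_n\gamma_{n,i}>0$ for every $i$;
- (iv) $0<\lambda_{n,i}<2/L$ for all $n,i$.

Since $\Omega$ is closed and convex, the contraction $P_\Omega f$ has a unique fixed point $p\in\Omega$. Put

$$u=f(p)-p,\qquad c=1-k^2,\qquad a_n=\|w_n-p\|^2,\qquad s_n=\sum_i\gamma_{n,i}\lambda_{n,i}.$$

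By (iii) and (iv), $s_n>0$ for large $n$. The definition of $z_{n,i}$ means that

$$\mu_i^{-1}\bigl(w_n-z_{n,i}-\lambda_{n,i}G^*Gw_n\bigr)\in M_i(z_{n,i}).\tag{3.2}$$

**Lemma 3.1** *Under* (i) *and* (iv), *the series in* (3.1) *converges, and*

$$D_n+c\beta_na_{n+1}\le a_n-a_{n+1}+2\beta_n\langle u,w_{n+1}-p\rangle,\tag{3.3}$$

*where*

$$D_n=\alpha_n\|w_{n+1}-w_n\|^2+\sum_i\gamma_{n,i}\Bigl(\|w_{n+1}-z_{n,i}\|^2+\frac{\lambda_{n,i}}2\|G(w_n+z_{n,i})\|^2\Bigr).$$

*Moreover,* $s_n\|G(w_n+w_{n+1})\|^2\le4D_n$.

*Proof* Write $w,z,\lambda$ for $w_n,z_{n,i},\lambda_{n,i}$. Since $0\in M_i(p)$ and $Gp=0$, monotonicity and (3.2) give $\langle w-z,z-p\rangle\ge\lambda\langle Gw,Gz\rangle$. By (2.1) and $\lambda L\le2$,

$$\begin{aligned}a_n-\|z-p\|^2&=\|w-z\|^2+2\langle w-z,z-p\rangle\\&\ge\|w-z\|^2-\tfrac\lambda2\|G(w-z)\|^2+\tfrac\lambda2\|G(w+z)\|^2\ \ge\ \tfrac\lambda2\|G(w+z)\|^2.\end{aligned}$$

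In particular $\{z_{n,i}\}_i$ is bounded, so the series converges absolutely. Let $d=w_{n+1}-p$. Then

$$\begin{aligned}2\langle w-p,d\rangle&=a_n+a_{n+1}-\|w_{n+1}-w\|^2,\\2\langle z-p,d\rangle&\le a_n+a_{n+1}-\|w_{n+1}-z\|^2-\tfrac\lambda2\|G(w+z)\|^2,\\2\langle f(w)-p,d\rangle&\le a_n+a_{n+1}-ca_{n+1}+2\langle u,d\rangle.\end{aligned}$$

The first two lines come from (2.1) and the preceding estimate. The third comes from $2\langle f(w)-f(p),d\rangle\le2k\sqrt{a_na_{n+1}}\le a_n+k^2a_{n+1}$. Add these lines with weights $\alpha_n$, $\gamma_{n,i}$ $(i\ge1)$ and $\beta_n$. By (3.1) and (i), the left sides sum to $2a_{n+1}$, which proves (3.3).

Finally, $\lambda L\le2$ shows that the $i$th bracket in $D_n$ is at least

$$\tfrac\lambda2\bigl(\|G(w_{n+1}-z)\|^2+\|G(w+z)\|^2\bigr)\ge\tfrac\lambda4\|G(w+w_{n+1})\|^2.$$

Summing with weights $\gamma_{n,i}$ gives the last assertion. □

**Theorem 3.2** *In the setting above, assume* (i)–(iv) *and at least one of the following:*

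- (a) $\beta_n/s_n\to0$, *which holds in particular if* $\liminf_n\lambda_{n,j}>0$ *for a single index* $j$;
- (b) $Ax_n-By_n\to0$.

*Then $\{w_n\}$ converges strongly to the solution $p=P_\Omega f(p)$ of* (1.2). *Conversely, $w_n\to p$ implies* (b).

*Proof* The converse holds because $Gp=0$. The particular case in (a) follows from $s_n\ge\gamma_{n,j}\lambda_{n,j}$, (ii) and (iii). To prove convergence, fix $\varepsilon>0$ and let

$$N=\{n:\ a_n-a_{n+1}<\varepsilon\beta_n\}.$$

This set is infinite, for otherwise $\varepsilon\sum_{n\ge m}\beta_n\le a_m$ for some $m$, contrary to (ii).

(I) *The residuals vanish along $N$.* Let $n\in N$. Then $\beta_n>0$, since (3.3) gives $a_n-a_{n+1}\ge0$ when $\beta_n=0$. Dividing (3.3) by $\beta_n$, we obtain

$$\frac{D_n}{\beta_n}+ca_{n+1}\le\varepsilon+2\langle u,w_{n+1}-p\rangle\qquad(n\in N).\tag{3.4}$$

The right side is at most $\varepsilon+2\|u\|\sqrt{a_{n+1}}$. Hence $a_{n+1}$ and $D_n/\beta_n$ are bounded on $N$, and $D_n\to0$ along $N$. By (iii), $\alpha_n$ and each $\gamma_{n,i}$ have positive lower limits. Thus, as $n\to\infty$ in $N$,

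$$w_{n+1}-w_n\to0,\qquad w_{n+1}-z_{n,i}\to0\quad(i\ge1).$$

Also $Gw_n\to0$ along $N$. This is immediate from (b), and under (a) it follows from $\|G(w_n+w_{n+1})\|^2\le4(D_n/\beta_n)(\beta_n/s_n)\to0$.

(II) *The error is small along $N$.* Choose a subsequence of $N$ along which $\langle u,w_{n+1}-p\rangle$ tends to its upper limit over $N$ and $w_{n+1}$ converges weakly, say to $v$. By (I), along this subsequence $w_n\rightharpoonup v$, $z_{n,i}\rightharpoonup v$, $Gw_n\to0$, and the left side of (3.2) tends to $0$. So $Gv=0$, and $0\in M_i(v)$ for every $i$ by (2.3). Thus $v\in\Omega$, and $\langle u,v-p\rangle\le0$ by (2.2). Now (3.4) gives

$$\limsup_{n\in N}a_{n+1}\le\varepsilon/c.$$

(III) *The error does not increase off $N$.* For $m>\min N$, let $n$ be the largest element of $N$ below $m$. Then $a_m\le a_{n+1}$ by the definition of $N$, and $n\to\infty$ as $m\to\infty$. Hence $\limsup_ma_m\le\varepsilon/c$. Since $\varepsilon$ was arbitrary, $w_n\to p$. □

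**Remark 3.3** The natural hypothesis justifying the limit of step sizes taken in [5] is

$$0<\liminf_n\lambda_{n,i}\le\limsup_n\lambda_{n,i}<2/L\qquad\text{for every }i.$$

Condition (a) is weaker: the step sizes may tend to $2/L$, and they may all tend to $0$. Since (b) is necessary, Theorem 3.2 covers every instance in which the printed conclusion is true.

The next result is not used in the proof. It shows that (i)–(iv) alone do not suffice, and that $\beta_n=o(s_n)$ in (a) cannot be relaxed to $\beta_n=O(s_n)$.

**Proposition 3.4** *Let $L>0$, and take any parameters satisfying* (i)–(iv) *with $s_n=O(\beta_n)$. Let $H_1=H_2=H_3=\mathbb R$, $A=B=\sqrt{L/2}\,I$, $U_i=K_i=0$ and $f\equiv(1,0)$. Then $\Omega\neq\emptyset$, but for no starting point does $\{w_n\}$ converge to a point of $\Omega$.*

*Proof* Here $\|G\|^2=L$, $J_i=I$ and $\Omega=\{(x,x):x\in\mathbb R\}$. By (3.1), $t_n=x_n-y_n$ satisfies

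$$t_{n+1}-t_n=\beta_n-(\beta_n+Ls_n)t_n.$$

If $t_n\to0$, the right side is at least $\beta_n/2$ for large $n$. Then $t_n\to\infty$ by (ii), a contradiction. □

**Remark 3.5** An explicit counterexample to the printed form of [5, Theorem 3.3] is given by

$$\beta_n=\frac1{n+2},\qquad\alpha_n=\frac{1-\beta_n}2,\qquad\gamma_{n,i}=2^{-i}\alpha_n,\qquad\lambda_{n,i}=\frac{\beta_n}L,$$

for which $\beta_n/s_n\to2L$. More generally, suppose that $L>0$, that (i)–(iv) hold, and that $\beta_n/s_n$ has a limit in $[0,\infty]$. Then (a) is necessary and sufficient for the conclusion to hold for all admissible data with $\|G\|^2=L$. Related ratio conditions and scalar obstructions for other viscosity schemes appear in [17, 18].

## 4 Strong convergence for the general split equality optimization problem

The subdifferential of a proper lower semicontinuous convex function is maximal monotone, and its zeros are the minimizers of the function [16]. So (1.3) is the case $U_i=\partial h_i$, $K_i=\partial g_i$ of (1.2), and Theorem 3.2 gives the corrected form of [5, Theorem 4.1].

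**Theorem 4.1** *Suppose that the solution set $\Omega_1$ of* (1.3) *is nonempty. Let $f$ be a contraction on $H$, and define $\{w_n\}$ by* (3.1) *with $U_i=\partial h_i$ and $K_i=\partial g_i$. If* (i)–(iv) *hold and $\beta_n/s_n\to0$, then $\{w_n\}$ converges strongly to the unique point $p=P_{\Omega_1}f(p)$.*

**Corollary 4.2** *Suppose that the solution set $\Gamma$ of* (1.1) *is nonempty. Let $f$ be a contraction on $H$, let $w_0\in H$, and let*

$$w_{n+1}=\alpha_nw_n+\beta_nf(w_n)+\gamma_nP_{C\times Q}(w_n-\lambda_nG^*Gw_n),$$

*where $\alpha_n,\beta_n,\gamma_n\ge0$ have sum $1$ and $0<\lambda_n<2/L$. If $\beta_n\to0$, $\sum_n\beta_n=\infty$, $\liminf_n\alpha_n\gamma_n>0$ and $\beta_n/\lambda_n\to0$, then $\{w_n\}$ converges strongly to the unique point $p=P_\Gamma f(p)$.*

*Proof* Let every $h_i$ be the indicator function of $C$ and every $g_i$ that of $Q$, so that $J_i=P_{C\times Q}$. Apply Theorem 4.1 with $\gamma_{n,i}=2^{-i}\gamma_n$ and $\lambda_{n,i}=\lambda_n$. Here $s_n=\gamma_n\lambda_n$ and $\liminf_n\gamma_n>0$, so $\beta_n/s_n\to0$. □
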